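\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Ser}{\widetilde{\mathcal{N}}}
\newcommand{\Prob}{\mathit{Prob}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathrm{top}}

\title{Stable Branching Queueing Networks Are Empty\\ at Least as Often as Product Form Predicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A branching queueing network has Poisson arrivals and exponential single-server queues, and every arrival or completed job may create several new jobs.
Its stationary distribution need not have product form.
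We show that one half of Jackson's formula for the empty state survives: if all loads $\rho_i$ are below~$1$, the network is empty with probability at least $\prod_i(1-\rho_i)$, whatever its branching and feedback structure.
Equality holds exactly if the whole stationary distribution has product form, and we determine all networks for which it does.
The proof compares the network with one that executes the descendants of each arrival depth-first.
We also obtain an explicit bound on the mean remaining work when the offspring numbers have finite variance, and bounds on the return time of controlled networks under static schedulers.
Finally, a network with no overloaded queue and at most two critically loaded queues is recurrent.
Unlike Jackson networks, branching networks can be recurrent with any number of critically loaded queues.
\end{abstract}

\section{Introduction}

In a stable Jackson network~\cite{Jackson} the stationary queue lengths are independent, and queue~$i$ is idle with probability $1-\rho_i$, where $\rho_i$ is its load.
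So the whole network is empty with probability $\prod_i(1-\rho_i)$.
Together with the arrival rate, this number determines the mean busy period and the expected return time to the empty state.

Br\'azdil and Kiefer~\cite{BK} introduced \emph{branching networks}, in which one job may create several jobs, as a model of parallel programs.
Using a Lyapunov function they proved that the expected return time is finite if all loads are below~$1$.
They give no explicit bound on it, and Jackson's formula is not available, as they show with the following network.

\begin{example}[a single fork]\label{ex:fork}
Each arrival sends one job to queue~$1$ and one to queue~$2$, and completed jobs leave.
For $\rho_1=\rho_2=1/3$ it is shown in~\cite{BK} that both queues are busy with probability at least $1/7$, whereas independence would give $1/9$.
By inclusion and exclusion, the network is also empty more often than independence would predict.
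\end{example}

We ask whether the error always has this sign.
\emph{Can branching make a network harder to empty than a Jackson network with the same loads?}
The answer is not apparent from the example.
A fork fills two queues at once, but a job that moves on shortens one queue and lengthens another.
In a Jackson network the effects of such moves cancel exactly, and branching upsets the cancellation.
Indeed, Example~\ref{ex:assoc} below has two increasing events that are negatively correlated in steady state.

Nevertheless the answer is no.
Our main theorem (Theorem~\ref{thm:main}) states that the stationary distribution~$\pi$ of every branching network with loads below~$1$ satisfies
\[
 \pi(\zero)\ \ge\ \prod_{i}(1-\rho_i)\,,
\]
and that the inequality is strict as soon as the descendants of one arrival can occupy two queues at the same time.
The idea is to remove the parallelism among these descendants.
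If they are kept on a stack and executed one by one, they behave like a single customer with a long route, and product form reappears with the same loads.
The two systems can be coupled so that the original one is empty whenever the serial one is.

The coupling also gives a network version of the Pollaczek--Khinchine formula, as an upper bound on the mean remaining work (Theorem~\ref{thm:work}, for offspring numbers of finite variance).
Since the main inequality involves only the loads, it remains useful as they approach~$1$: it implies recurrence when no load exceeds~$1$ and at most two loads equal~$1$ (Theorem~\ref{thm:critical}).
For controlled networks it shows that the static scheduler computed in~\cite{BK} has an expected return time at most singly exponential in the size of the network (Theorem~\ref{thm:control}).

\emph{Related work.}
Independence bounds for fork--join systems are classical and are proved by association of random variables~\cite{NT,BMS}; see~\cite{WHJSS} for a more recent version.
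That method gives our inequality for one layer of parallel queues.
By Example~\ref{ex:assoc}, stationary queue lengths are not associated in general.
For certain networks with batch movements, Miyazawa and Taylor~\cite{MT} bound the queue lengths stochastically by a product of geometric distributions.
We explain after Theorem~\ref{thm:main} why, for a branching network without product form, every bound of that kind gives a strictly weaker estimate of $\pi(\zero)$.
Finiteness of moments for a large class of monotone networks is treated in~\cite{BF04}.
Popov~\cite{Popov} recently proved that a Jackson network without overloaded queues is recurrent if and only if at most two loads equal~$1$.
His proof uses the product-form invariant measure and a sector condition.
We extend the ``if'' part to branching networks by a different argument, and show that the ``only if'' part does not extend.

Our proof combines known ingredients.
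Depth-first execution of a branching process is a probabilistic pushdown automaton with one control state~\cite{EKM}.
Product form for customers with general routes is due to Baskett et al.~\cite{BCMP} and Kelly~\cite{Kelly}.
Attaching the random choices to the servers, so that service counts become monotone, is standard for Jackson-type networks~\cite{BF94}, and we use a form of the least action principle for abelian networks~\cite{BL}.
The closest earlier argument we know is that of Righter and Shanthikumar~\cite{RS}, who bound networks with non-exponential service times by changing the service discipline to one with product form.
We are not aware of an earlier use of serial execution to obtain such a comparison for branching.

\section{Preliminaries}

\emph{Vectors.}
Vectors are rows, they are compared componentwise, and $\|\cdot\|$ is the $1$-norm.
We write $e_i$ for the $i$th unit vector, $\one=(1,\dots,1)$ and $\N=\{0,1,\dots\}$.

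\smallskip\noindent
\emph{Networks.}
A \emph{(purely stochastic) branching network} $\Net$ with $n$ queues is given by rates $\mu_0,\dots,\mu_n>0$ and probability distributions $\Prob_0,\dots,\Prob_n$ on $\N^n$ with finite means.
The vectors in their supports are called \emph{productions}.
In~\cite{BK} the supports are finite; we refer to this case as \emph{bounded branching}.
The network is a Markov chain $x(t)$ on $\N^n$ with $x(0)=\zero$.
An arrival moves $x$ to $x+r$ at rate $\mu_0\Prob_0(r)$.
If $x_i>0$, queue~$i$ \emph{fires} and moves $x$ to $x-e_i+r$ at rate $\mu_i\Prob_i(r)$.
We discard empty arrivals, so $\Prob_0(\zero)=0$.
Jackson networks are those with $\|r\|\le1$ for all productions.

\smallskip\noindent
\emph{Loads and families.}
Let $\alpha=\mu_0\sum_r\Prob_0(r)\,r$, and let $A$ be the matrix with $i$th row $\sum_r\Prob_i(r)\,r$.
Put
\[
 A^*=\sum_{k\ge0}A^k,\qquad \lambda=\sum_{k\ge0}\alpha A^k,\qquad \rho_i=\lambda_i/\mu_i\,.
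\]
We call $\rho_i$ the \emph{load} of queue~$i$.
Queues with $\lambda_i=0$ never receive a job and are deleted.
If $\lambda$ is finite, so is $A^*$, because $(\alpha A^k)_iA^*_{ij}\le\lambda_j$ for all~$k$.
Then $A^*=(I-A)^{-1}$, and $\lambda$ is the unique solution of the traffic equations $\lambda=\alpha+\lambda A$.

The jobs brought by one arrival and all their descendants form a \emph{family}.
A family is a multitype Galton--Watson forest with $\lambda_i/\mu_0$ jobs of type~$i$ on average.
So it is almost surely finite if $\lambda$ is finite.

We call $\Net$ \emph{narrow} if no state with two nonempty queues can be reached from $\zero$ by a single arrival followed by firings.
Equivalently, every production has at most one nonzero component, and a queue that can receive several jobs at once produces jobs only for itself.

\smallskip\noindent
\emph{Stability.}
Let $R$ be the first time after the first arrival at which $x(t)=\zero$.
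The network is \emph{recurrent} if $R<\infty$ almost surely, and \emph{ergodic} (or \emph{stable}) if $\E R<\infty$.
In the ergodic case $x(t)$ converges in total variation to a stationary distribution~$\pi$, and
\begin{equation}\label{eq:kac}
 \pi(\zero)=\frac1{\mu_0\,\E R}\,.
\end{equation}
We say that $\pi$ has \emph{product form} if the queue lengths are independent under~$\pi$.

\smallskip\noindent
\emph{Control.}
In a \emph{controlled} network, queue~$i$ has a finite set $\Sigma_i$ of actions, and these sets are disjoint.
Each action $\xi$ has its own distribution of productions, with mean vector $A_\xi$.
After each transition a \emph{scheduler} selects an action for every queue, using the history and possibly randomness.
It is \emph{static} if it always uses the same distribution; the result is then a purely stochastic network.
A \emph{flow} is a family of numbers $\lambda_\xi\ge0$ with
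\[
 \sum_{\xi\in\Sigma_j}\lambda_\xi=\alpha_j+\sum_{\xi}\lambda_\xi A_{\xi j}\qquad(1\le j\le n),
\]
and its \emph{loads} are the numbers $\sum_{\xi\in\Sigma_i}\lambda_\xi/\mu_i$.

\begin{example}[no association]\label{ex:assoc}
Writing $i\xrightarrow{p}j,k$ if source~$i$ produces a $j$-job and a $k$-job with probability~$p$, consider
\[
 0\xrightarrow{1/2}1,5\qquad 0\xrightarrow{1/2}1,6\qquad 1\xrightarrow{1}2\qquad 2\xrightarrow{1/2}3\qquad 2\xrightarrow{1/2}4\,,
\]
where queues $3,\dots,6$ produce nothing.
Let $\mu_1=\mu_2=1$, $\mu_3=\mu_4=v$ and $\mu_5=\mu_6=2$.
The events $E=\{x_3\ge1,\ x_5\ge1\}$ and $E'=\{x_4\ge1,\ x_6\ge1\}$ are increasing.
We show in Appendix~\ref{app:assoc} that
\[
 \lim_{v\to\infty}\ \lim_{\mu_0\to0}\ \frac{\pi(E\cap E')}{\pi(E)\,\pi(E')}=\frac{24}{25}\,.
\]
So $E$ and $E'$ are negatively correlated for suitable rates.
\end{example}

\section{Results}

\begin{theorem}\label{thm:main}
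Let $\Net$ be a purely stochastic branching network with $\rho_i<1$ for all~$i$.
Then $\Net$ is ergodic and
\begin{equation}\label{eq:main}
 \prod_{i=1}^n(1-\rho_i)\ \le\ \pi(\zero)\ \le\ \min_i\,(1-\rho_i)\,.
\end{equation}
The following are equivalent:
\begin{enumerate}
\item[(a)] the lower bound holds with equality;
\item[(b)] $\pi$ has product form;
\item[(c)] $\Net$ is narrow.
\end{enumerate}
For every load vector in $(0,1)^n$, the two bounds are the minimum and the supremum of $\pi(\zero)$ over the networks with these loads, even among those with bounded branching.
\end{theorem}

So the single number $\pi(\zero)$ tells whether the queue lengths are independent.
For $n=2$, the difference $\pi(\zero)-(1-\rho_1)(1-\rho_2)$ is the covariance of the two busy indicators.
Hence the positive correlation of Example~\ref{ex:fork} occurs in every stable two-queue network that is not narrow.

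Except for narrow networks, the lower bound cannot be obtained by dominating $\pi$ with a product distribution~$\sigma$.
Indeed, $\pi(x_i=0)=1-\rho_i$ by Lemma~\ref{lem:cycle} below, so domination gives $\sigma(\zero)=\prod_i\sigma(x_i=0)\le\prod_i(1-\rho_i)$.
If equality holds, the busy indicators agree almost surely in a monotone coupling of $\pi$ and~$\sigma$.
They are then independent under~$\pi$, which implies~(a).

Our second result concerns the \emph{remaining work} $xA^*$.
Its $i$th component is the expected number of firings of queue~$i$ needed to clear state~$x$ without further arrivals.
Put $\lambda_0=\mu_0$ and
\[
 F_{jk}=\sum_{i=0}^n\lambda_i\sum_r\Prob_i(r)\,r_j(r_k-\delta_{jk})\,,
\]
where $\delta_{jk}$ is the Kronecker delta.
This is the rate at which ordered pairs of distinct siblings of types $j,k$ are created.
It vanishes for Jackson networks.

\begin{theorem}\label{thm:work}
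In the setting of Theorem~\ref{thm:main}, assume that all $\Prob_i$ have finite second moments.
Let $\bar x$ be the vector of stationary mean queue lengths, and define
\[
 \hat x_j=\frac{\rho_j}{1-\rho_j}+\frac12\sum_{k,i=1}^n\frac{F_{jk}A^*_{ki}}{\mu_i-\lambda_i}\,.
\]
Then $\bar xA^*\le\hat xA^*$, with equality if $\Net$ is narrow.
Consequently $\|\bar x\|\le\hat xc^T$ for every vector $c\ge\one$ with $Ac^T\le c^T$.
In particular, if only arrivals branch, each bringing at most $K$ jobs, then
\begin{equation}\label{eq:batch}
 \|\bar x\|\ \le\ \frac{K+1}2\,\sum_{i=1}^n\frac{\rho_i}{1-\rho_i}\,.
\end{equation}
\end{theorem}

One can always take $c^T=A^*\one^T$.
The constant in~\eqref{eq:batch} is attained by a single queue with batches of size~$K$.

The plan is as follows.
In Section~\ref{sec:stoch} we construct the serial network, show that it has product form (Proposition~\ref{prop:serial}), and couple it with~$\Net$ (Proposition~\ref{prop:coupling}).
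These two propositions give Theorems \ref{thm:main} and~\ref{thm:work}.
Sections \ref{sec:critical} and~\ref{sec:control} apply Theorem~\ref{thm:main} to critically loaded and to controlled networks.
We need one bookkeeping lemma, a variant of the traffic lemma of~\cite{BK}, which is proved in Appendix~\ref{app:cycle}.

\begin{lemma}\label{lem:cycle}
If a scheduler achieves $\E R<\infty$, there is a flow all of whose loads are at most $1-1/(\mu_0\E R)$.
If a purely stochastic network with finite $\lambda$ is ergodic, then $\pi(x_i>0)=\rho_i$ for all~$i$.
\end{lemma}

\subsection{Purely stochastic branching networks}\label{sec:stoch}

Throughout this subsection all loads are below~$1$.

A \emph{stack} is a word $s$ over $\{1,\dots,n\}$.
We write $\#s\in\N^n$ for its vector of letter counts and $\tp(s)$ for its first letter, with $\tp(\varepsilon)=0$ for the empty word.
For $0\le i\le n$, a \emph{random $i$-word} is obtained by drawing a production from $\Prob_i$ and listing its jobs in uniformly random order.
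Let $P$ be the following transition matrix on stacks: $\varepsilon$ is replaced by a random $0$-word, and in a nonempty stack the top letter~$i$ is replaced by a random $i$-word.

An excursion of this chain from $\varepsilon$ is a depth-first traversal of one family, in which each job is on top exactly once.
So the excursion ends almost surely.
Let $\Lambda(s)$ be $\mu_0$ times the expected number of visits to~$s$ in one excursion, with $\Lambda(\varepsilon)=\mu_0$.
The occupation measure of an excursion from a recurrent state is invariant, so
\begin{equation}\label{eq:Lambda}
 \Lambda P=\Lambda\qquad\text{and}\qquad\sum_{s:\,\tp(s)=i}\Lambda(s)=\lambda_i\,.
\end{equation}
From now on we consider only stacks with $\Lambda(s)>0$.

In the \emph{serial network} $\Ser$ each family is one stack, which waits at the queue named by its top letter.
A \emph{configuration} consists of $n$ finite lists, where list~$i$ contains stacks with top letter~$i$.
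For a configuration~$\gamma$, let $\gamma\oplus s$ be the result of inserting $s$ at the front of list $\tp(s)$, and let $\gamma\oplus\varepsilon=\gamma$.
The transitions are
\[
 \gamma\oplus s\ \longrightarrow\ \gamma\oplus s'\qquad\text{at rate }\ \mu_{\tp(s)}P(s,s')\,,
\]
for all $\gamma,s,s'$.
In words, new stacks arrive at rate~$\mu_0$.
If list~$i$ is nonempty, queue~$i$ fires at rate~$\mu_i$: it rewrites the top letter of its front stack and passes that stack on.
Let $\tilde x$ be the sum of $\#s$ over all stacks present.
Note that queue~$i$ may be idle although $\tilde x_i>0$, since only top letters can be served.

\begin{proposition}\label{prop:serial}
The serial network is positive recurrent, with stationary distribution
\[
 \nu(\gamma)=\prod_{i=1}^n(1-\rho_i)\ \prod_{s\text{ in }\gamma}\frac{\Lambda(s)}{\mu_{\tp(s)}}\,.
\]
\end{proposition}

\begin{proof}
This is the usual partial balance argument~\cite{BCMP,Kelly}; we include it because there are infinitely many customer classes.
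By~\eqref{eq:Lambda}, $\nu$ is a probability distribution.
Under $\nu$ the lists are independent, list~$i$ has length~$k$ with probability $(1-\rho_i)\rho_i^k$, and its entries are independent with distribution $\Lambda(s)/\lambda_i$.

For all $\gamma$ and $s$, including $s=\varepsilon$, we have $\nu(\gamma\oplus s)\,\mu_{\tp(s)}=\nu(\gamma)\Lambda(s)$.
Fix a configuration~$\beta$.
With the outer sums ranging over the pairs $(\gamma,s')$ such that $\gamma\oplus s'=\beta$, the probability flux into $\beta$ is
\[
 \sum_{(\gamma,s')}\sum_s\nu(\gamma)\Lambda(s)P(s,s')
 =\sum_{(\gamma,s')}\nu(\gamma)\Lambda(s')
 =\nu(\beta)\sum_{(\gamma,s')}\mu_{\tp(s')}\,.
\]
The right-hand side is the flux out of~$\beta$.
As the total rates are bounded, $\nu$ is stationary.
The empty configuration is reachable from every configuration, by running front stacks to completion one after another.
So the chain is positive recurrent and $\nu$ is its only stationary distribution.
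\end{proof}

Let $\widetilde R$ be the return time of $\Ser$ to the empty configuration.
As in~\eqref{eq:kac},
\begin{equation}\label{eq:serialreturn}
 \mu_0\,\E\widetilde R=\prod_i(1-\rho_i)^{-1}.
\end{equation}

We now run $\Net$ and $\Ser$ on one probability space, both starting empty.
For each $i\in\{0,\dots,n\}$ take a Poisson clock $N_i$ of rate~$\mu_i$ and a sequence $w_{i,1},w_{i,2},\dots$ of random $i$-words, all independent.
The $k$th ring of $N_0$ is an arrival in both systems and uses~$w_{0,k}$.
For $i\ge1$, a ring of $N_i$ fires queue~$i$ in $\Net$ if $x_i>0$, and in $\Ser$ if list~$i$ is nonempty.
In either system, \emph{the $k$th firing of queue~$i$ uses the word $w_{i,k}$}; in $\Net$ only its letter counts matter.
Each word is independent of a system's past when that system reads it, so both systems have the correct law.
The coupling does not preserve families: the same word may be used for different families in the two systems.

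Let $D(t),\widetilde D(t)\in\N^{n+1}$ count the words of each source $0,\dots,n$ used up to time~$t$ by $\Net$ and by $\Ser$.

\begin{proposition}\label{prop:coupling}
We have $\widetilde D(t)\le D(t)$ for all~$t$.
If $\Ser$ is empty at time~$t$, then $D(t)=\widetilde D(t)$ and $\Net$ is empty at time~$t$.
Both statements remain true if the clock $N_0$ is stopped at a fixed time.
\end{proposition}

\begin{proof}
For $d\in\N^{n+1}$ and $1\le j\le n$ put
\[
 y_j(d)=\sum_{i=0}^n\ \sum_{k=1}^{d_i}(\#w_{i,k})_j\ -\ d_j\,.
\]
Then $x(t)=y(D(t))$ and $\tilde x(t)=y(\widetilde D(t))$.
Clearly
\begin{equation}\label{eq:mono}
 d\le d'\ \text{ and }\ d_j=d'_j\qquad\Longrightarrow\qquad y_j(d)\le y_j(d')\,.
\end{equation}

We prove $\widetilde D\le D$ by induction over the rings.
The $0$th components always agree.
A ring of $N_j$ with $j\ge1$ could destroy the inequality only if $\widetilde D_j=D_j$ just before it and queue~$j$ fires in~$\Ser$.
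But then $x_j\ge\tilde x_j\ge1$ by~\eqref{eq:mono}, so queue~$j$ fires in $\Net$ too.

Now let $\Ser$ be empty at time~$t$ and put $d=\widetilde D(t)$, so that $y(d)=\zero$.
We show $D(u)\le d$ for $u\le t$, again by induction over the rings.
For the $0$th component this is clear.
If $N_j$ with $j\ge1$ rings at a moment when $D\le d$ and $D_j=d_j$, then $x_j\le y_j(d)=0$ by~\eqref{eq:mono}, so queue~$j$ does not fire in~$\Net$.
Hence $D(t)\le d\le D(t)$, and $x(t)=y(d)=\zero$.

The argument is pathwise and applies to any sequence of rings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:coupling} we have $R\le\widetilde R$.
With \eqref{eq:kac} and~\eqref{eq:serialreturn} this gives ergodicity and the lower bound.
By Lemma~\ref{lem:cycle} we have $\pi(x_i=0)=1-\rho_i$.
This gives the upper bound and the implication (b)$\Rightarrow$(a).

(c)$\Rightarrow$(b).
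For every stack~$s$, the vector $\#s$ is a state that a single family can reach.
So in a narrow network every stack consists of copies of one letter.
Then list~$i$ is nonempty exactly if $\tilde x_i>0$, and by induction over the rings $D=\widetilde D$ and $x=\tilde x$.
Moreover $\tilde x_i$ depends only on list~$i$, and the lists are independent under~$\nu$.

(a)$\Rightarrow$(c).
Suppose that $\Net$ is not narrow.
Take a shortest possible sequence of transitions, consisting of one arrival and then firings, that leads to a state with two nonempty queues.
With positive probability the run begins in this way.
Before each of these firings all jobs are of one type, so $\Ser$ makes the same firings.
Afterwards its only stack contains a letter~$j$ different from the top letter.
With positive probability the next ring is one of~$N_j$, which fires in $\Net$ but not in~$\Ser$.
With positive probability all further rings, until $\Net$ is empty, belong to nonempty queues of~$\Net$.
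On this event $\|D(R)\|>\|\widetilde D(R)\|$, so by Proposition~\ref{prop:coupling} the serial network is not empty at time~$R$.
Thus $R<\widetilde R$ with positive probability.
Hence $\E R<\E\widetilde R$, and (a) fails.

Jackson networks attain the lower bound.
For the upper bound fix $\rho\in(0,1)^n$ and an integer~$B$.
Let $\mu_0=1$, let every arrival bring $B$ jobs to each queue, let $\mu_i=B/\rho_i$, and let completed jobs leave.
The total service time $G_i$ of a batch at queue~$i$ has mean $\rho_i$ and variance at most $1/B$.
So $\E\max_iG_i\le\max_i\rho_i+n/\sqrt B$.
The unfinished service time at every queue is pathwise at most that of an M/G/1 queue with the same arrivals and service times $\max_iG_i$.
For large $B$ the latter is empty with probability $1-\E\max_iG_i$.
Therefore $\pi(\zero)\ge\min_i(1-\rho_i)-n/\sqrt B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:work}]
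Stop the arrivals at time~$t$, and let $W(t),\widetilde W(t)\in\N^n$ count the subsequent firings of each queue in $\Net$ and in~$\Ser$.
The serial network empties almost surely.
By Proposition~\ref{prop:coupling}, both systems end with the same counts, and $D(t)\ge\widetilde D(t)$.
So $W(t)\le\widetilde W(t)$.

Given $x(t)=x$, the vector $W(t)$ is distributed as the total progeny of the jobs in~$x$, these jobs included; its mean is $xA^*$.
The same holds for $\widetilde W(t)$ and $\tilde x(t)$.
Both systems converge in total variation, so $W(t)$ and $\widetilde W(t)$ converge in distribution.
The limit laws are stochastically ordered, and comparing their means gives $\bar xA^*\le(\E_\nu\tilde x)A^*$.
If $\Net$ is narrow, then $x=\tilde x$ and equality holds.

We claim that $\E_\nu\tilde x=\hat x$.
By the description of $\nu$ in the proof of Proposition~\ref{prop:serial},
\[
 \E_\nu\tilde x_j=\sum_{i=1}^n\frac1{\mu_i-\lambda_i}\sum_{s:\,\tp(s)=i}\Lambda(s)\,(\#s)_j\,.
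\]
The inner sum is $\mu_0$ times the expected number of pairs $(u,u')$ in one family such that $u$ is an $i$-job, $u'$ is a $j$-job, and $u'$ is on the stack when $u$ is on top.
The pairs with $u'=u$ contribute $\delta_{ij}\lambda_i$.
In every other pair, $u'$ is a later sibling of a unique job~$u''$ which is $u$ or an ancestor of~$u$.
A family contains on average $F_{jk}/\mu_0$ ordered pairs $(u',u'')$ of distinct siblings of types $j,k$.
The job $u''$ comes first with probability~$1/2$.
Independently, it has on average $A^*_{ki}$ jobs of type~$i$ among itself and its descendants.
So the inner sum equals $\delta_{ij}\lambda_i+\frac12\sum_kF_{jk}A^*_{ki}$, which proves the claim.

If $c\ge\one$ and $b^T:=(I-A)c^T$ is nonnegative, then
\[
 \|\bar x\|\le\bar xc^T=\bar xA^*b^T\le\hat xA^*b^T=\hat xc^T.
\]
If only arrivals branch, we may take $c=\one$, and $\sum_jF_{jk}\le(K-1)\alpha_k$.
Since $\alpha A^*=\lambda$, this gives~\eqref{eq:batch}.
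\end{proof}

\subsection{Critically loaded branching networks}\label{sec:critical}

A network in which some load equals~$1$ is not ergodic, but it may still empty infinitely often.

\begin{theorem}\label{thm:critical}
Let $\Net$ be a purely stochastic branching network with all loads at most~$1$ and exactly $k\ge1$ loads equal to~$1$.
There is a constant $C>0$, depending on $\Net$, such that
\[
 \Pr(x(t)=\zero)\ \ge\ C\,(t\log t)^{-k/2}\qquad\text{for all }t\ge e^2.
\]
If $k\le2$, then $\Net$ is null recurrent.
For every $k\ge3$ there are both transient and null recurrent networks of this kind with bounded branching.
\end{theorem}

\begin{proof}
We first note that every ergodic network satisfies $\Pr(x(t)=\zero)\ge\pi(\zero)$ for all~$t$.
To see this, run one copy from $\zero$ and one from $\pi$ with the same clocks, this time attaching the productions to the rings.
A ring preserves the order $x\le x'$ between the copies: either both make the same move, or neither moves, or $x_i=0<x'_i$ and then $x\le x'-e_i+r$.
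So the first copy is empty whenever the second is.

For $0<\eta<1$, let $Q$ be the law of the network with arrival rate $(1-\eta)\mu_0$.
Its loads are $(1-\eta)\rho_i$.
Put $\kappa=\prod_{i:\rho_i<1}(1-\rho_i)$.
By Theorem~\ref{thm:main} and the previous paragraph, $Q(x(t)=\zero)\ge\kappa\eta^k$.

Up to time $t$, the density of $Q$ with respect to the original law is $L=(1-\eta)^{N_0(t)}e^{\eta\mu_0t}$.
For $m>1$,
\[
 \E L^m=\exp\bigl(\mu_0t\,[(1-\eta)^m-1+m\eta]\bigr)\le\exp(\mu_0t\,m^2\eta^2/2)\,.
\]
Writing $p(t)=\Pr(x(t)=\zero)$, H\"older's inequality gives
\[
 \kappa\eta^k\le p(t)^{1-1/m}\exp(\mu_0t\,m\eta^2/2)\,.
\]
Choose $m=\log t\ge2$ and $\eta=(t\log t)^{-1/2}$.
Then $tm\eta^2=1$, $m/(m-1)\le2$ and $\eta\ge e^{-m}$.
Hence
\[
 p(t)\ \ge\ \bigl(\kappa e^{-\mu_0/2}\bigr)^{m/(m-1)}\,\eta^{k/(m-1)}\,\eta^k\ \ge\ \kappa^2e^{-\mu_0-2k}\,(t\log t)^{-k/2}.
\]
For $k\le2$ it follows that $\int_0^\infty p(t)\,dt=\infty$, so $\Net$ is recurrent.
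For no $k\ge1$ is $\Net$ ergodic, since Lemma~\ref{lem:cycle} would give $\pi(\zero)\le\min_i(1-\rho_i)=0$.

For $k\ge3$, Jackson networks are transient~\cite[Theorem~1.3]{Popov}; the simplest case is $k$ independent critical M/M/1 queues.
A recurrent network for every $k$ is given in Appendix~\ref{app:recurrent}.
\end{proof}

\subsection{Controlled branching networks}\label{sec:control}

Consider a controlled network as in~\cite{BK}, with bounded branching and rational data written in binary.
Let $\delta^*$ be the minimum, over all flows, of the largest load.
This is the value of the \emph{traffic LP} of~\cite{BK}, where it is shown that an ergodic scheduler exists exactly if $\delta^*<1$.
A flow induces a static scheduler, which picks $\xi\in\Sigma_i$ with probability proportional to~$\lambda_\xi$, or arbitrarily if all these numbers vanish.

\begin{theorem}\label{thm:control}
Assume $\delta^*<1$.
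\begin{enumerate}
\item The static scheduler induced by a flow with loads $\ell_1,\dots,\ell_n<1$ satisfies $\mu_0\E R\le\prod_i(1-\ell_i)^{-1}$.
\item Every scheduler satisfies $\mu_0\E R\ge(1-\delta^*)^{-1}$.
\end{enumerate}
Hence the static scheduler obtained from an optimal solution of the traffic LP satisfies
\[
 \mu_0\E R\ \le\ (1-\delta^*)^{-n}\ \le\ \Bigl(\inf_\Theta\mu_0\E_\Theta R\Bigr)^n,
\]
where $\Theta$ ranges over all schedulers.
Its expected return time is at most $2^{q}$, with $q$ polynomial in the size of the network.
\end{theorem}

\begin{proof}
Fixing the static scheduler gives a purely stochastic network with some mean matrix~$A'$.
The vector $z$ with $z_i=\mu_i\ell_i$ is nonnegative and satisfies $z=\alpha+zA'$.
Iterating gives $z\ge\sum_k\alpha(A')^k$.
So the loads of this network are at most $\ell_1,\dots,\ell_n$, and part~1 follows from Theorem~\ref{thm:main} and~\eqref{eq:kac}.
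Part~2 is the first statement of Lemma~\ref{lem:cycle}.
Finally, $\delta^*$ is the value of a linear program of polynomial size, so it is a rational number of polynomial bit length.
\end{proof}

The best guarantee in part~1 is obtained by minimizing $-\sum_i\log(1-\ell_i)$ over the flows with loads below~$1$.
This is a convex program with the same flow constraints as the traffic LP.

\section{Conclusions}

Among stable branching networks with given loads, those with product form are exactly the ones least likely to be empty.
The reason is that a branching network never falls behind its own depth-first execution, which does have product form.
This comparison turns the stability theorem of~\cite{BK} into a sharp inequality, bounds the remaining work, and proves recurrence with up to two critical queues.

If a set $S$ of queues receives no jobs from the other queues, it is itself a branching network.
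So Theorem~\ref{thm:main} gives $\pi(x_i=0\text{ for all }i\in S)\ge\prod_{i\in S}(1-\rho_i)$.
We have not been able to decide whether this holds for every set~$S$, even for $|S|=2$.
Are the busy indicators of any two queues nonnegatively correlated?

\begin{thebibliography}{99}
\bibitem{BF94} F.~Baccelli and S.~Foss. Ergodicity of Jackson-type queueing networks. \emph{Queueing Systems} 17, 1994.
\bibitem{BF04} F.~Baccelli and S.~Foss. Moments and tails in monotone-separable stochastic networks. \emph{Ann. Appl. Probab.} 14, 2004. arXiv:math/0405281.
\bibitem{BMS} F.~Baccelli, A.~M. Makowski and A.~Shwartz. The fork-join queue and related systems with synchronization constraints: stochastic ordering and computable bounds. \emph{Adv. Appl. Probab.} 21, 1989.
\bibitem{BCMP} F.~Baskett, K.~M. Chandy, R.~R. Muntz and F.~G. Palacios. Open, closed, and mixed networks of queues with different classes of customers. \emph{J. ACM} 22, 1975.
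\bibitem{BL} B.~Bond and L.~Levine. Abelian networks I. Foundations and examples. \emph{SIAM J. Discrete Math.} 30, 2016.
\bibitem{BK} T.~Br\'azdil and S.~Kiefer. Stabilization of branching queueing networks. \emph{STACS}, 2012. arXiv:1112.1041.
\bibitem{EKM} J.~Esparza, A.~Ku\v{c}era and R.~Mayr. Model checking probabilistic pushdown automata. \emph{LICS}, 2004.
\bibitem{Jackson} J.~R. Jackson. Networks of waiting lines. \emph{Operations Research} 5, 1957.
\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.
\bibitem{MT} M.~Miyazawa and P.~G. Taylor. A geometric product-form distribution for a queueing network with non-standard batch arrivals and batch transfers. \emph{Adv. Appl. Probab.} 29, 1997.
\bibitem{NT} R.~Nelson and A.~N. Tantawi. Approximate analysis of fork/join synchronization in parallel queues. \emph{IEEE Trans. Comput.} 37, 1988.
\bibitem{Popov} S.~Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183, 2026.
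\bibitem{RS} R.~Righter and J.~G. Shanthikumar. Extremal properties of the FIFO discipline in queueing networks. \emph{J. Appl. Probab.} 29, 1992.
\bibitem{WHJSS} W.~Wang, M.~Harchol-Balter, H.~Jiang, A.~Scheller-Wolf and R.~Srikant. Delay asymptotics and bounds for multi-task parallel jobs. \emph{Queueing Systems} 91, 2019. arXiv:1710.00296.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

Let $m_\xi$ be the expected number of firings with action~$\xi$ in $[0,R]$, and let $b_i$ be the expected time in $[0,R]$ during which $x_i>0$.
Arrivals have intensity~$\mu_0$, firings of queue~$i$ have intensity $\mu_i$ while $x_i>0$, and $R$ is a stopping time.
So the expected number of arrivals in $[0,R]$ is $\mu_0\E R$, and $\sum_{\xi\in\Sigma_i}m_\xi=\mu_ib_i<\infty$.

Given the past, a firing with action $\xi$ has mean production~$A_\xi$.
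The numbers of $j$-jobs created and completed in $[0,R]$ are equal.
Taking expectations,
\[
 \sum_{\xi\in\Sigma_j}m_\xi=\alpha_j\,\E R+\sum_\xi m_\xi A_{\xi j}\,.
\]
Thus the numbers $m_\xi/\E R$ form a flow with loads $b_i/\E R$.
The network is empty until the first arrival, so $b_i\le\E R-1/\mu_0$.
This proves the first statement.

In the purely stochastic case with finite~$\lambda$ the flow is unique, so $b_i/\E R=\rho_i$.
By the cycle formula for stationary distributions, $b_i/\E R=\pi(x_i>0)$. \qed

\subsection{A recurrent network with $k$ critical queues}\label{app:recurrent}

Let $n=k$, $B=2k$, $\mu_0=1$ and $\mu_1=\dots=\mu_k=B$.
Every arrival brings $B$ jobs to each queue, and completed jobs leave.
All loads equal~$1$.

Put $Z_i(t)=N_i(t)-BN_0(t)$, and let $\tau$ be the first time at which some $Z_i$ is negative.
By Lindley's formula, $x_i(t)=\max_{0\le u\le t}(Z_i(u)-Z_i(t))$.
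Reversing the increments on $[0,t]$ gives $\Pr(x(t)=\zero)=\Pr(\tau>t)$.
So the network is recurrent if $\E\tau=\infty$.
With positive probability $Z$ reaches $2B\one$ before~$\tau$.
It therefore suffices to show $\E\tau=\infty$ for the walk started at $2B\one$.

Suppose that this expectation is finite.
Let $M=\frac1k\sum_iZ_i$ and $V=\sum_i(Z_i-M)^2$.
The processes $M$ and $Z_i-M$ have stationary independent increments of mean zero.
Their variances per unit time are $B^2+B/k$ and $B(1-1/k)$, respectively.
Wald's second identity gives
\[
 \E M(\tau)^2=4B^2+(B^2+B/k)\,\E\tau\,,\qquad \E V(\tau)=(k-1)B\,\E\tau\,.
\]
At time $\tau$ some $Z_i$ lies in $[-B,-1]$, so $M(\tau)^2\le2Z_i(\tau)^2+2(Z_i(\tau)-M(\tau))^2\le2B^2+2V(\tau)$.
Hence
\[
 4B^2+B^2\,\E\tau\ \le\ 2B^2+2(k-1)B\,\E\tau\,,
\]
which is impossible for $B=2k$. \qed

\subsection{The calculation for Example~\ref{ex:assoc}}\label{app:assoc}

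Fix $v$ and let $a=\mu_0/2$ tend to~$0$.
Queues $1,\dots,4$ on their own form a Jackson network, and so do queues $5,6$.
Hence, for each fixed~$h$,
\begin{equation}\label{eq:light}
 \pi(x_1+\dots+x_4\ge h)=O(a^h)\qquad\text{and}\qquad\pi(x_5+x_6\ge h)=O(a^h)\,.
\end{equation}
Let $w$ be a multiset of $h\in\{1,2\}$ elements of $\{1,\dots,4\}$.
Write $[w]$ for the state whose jobs in queues $1,\dots,4$ are given by~$w$, with $(x_5,x_6)=(1,0)$ if $h=1$ and $(x_5,x_6)=(1,1)$ if $h=2$.

In the balance equation of~$[w]$, the outflow through arrivals and the inflow through firings of queues $3,\dots,6$ are $O(a^{h+1})$ by~\eqref{eq:light}.
Also $\pi(\zero)=1-O(a)$, and $\pi$ is invariant under exchanging queues $5,6$ and under exchanging queues $3,4$.
Solving the balance equations in turn gives $\pi([w])=p_wa^h+O(a^{h+1})$, where
\begin{align*}
 3p_1&=1, & 3p_2&=p_1, & (v+2)p_3&=p_2/2,\\
 5p_{11}&=2p_1, & 6p_{12}&=p_{11}+2p_2, & 5p_{22}&=p_{12},\\
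 (v+5)p_{13}&=p_{12}/2+2p_3, & (v+5)p_{23}&=p_{22}/2+p_{13}, & (2v+4)p_{34}&=p_{23}.
\end{align*}
By~\eqref{eq:light} we have $\pi(E)=\pi(E')=p_3a+O(a^2)$ and $\pi(E\cap E')=p_{34}a^2+O(a^3)$.
So the inner limit in Example~\ref{ex:assoc} is $p_{34}/p_3^2$.

The equations give $p_2=1/9$ and $p_{22}=8/675$.
As $v\to\infty$ we have $p_{13}\to0$, so $vp_3\to p_2/2$ and $v^2p_{34}\to p_{22}/4$.
Therefore $p_{34}/p_3^2\to p_{22}/p_2^2=24/25$. \qed

\end{document}
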